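\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ux}{\bar{x}}
\newcommand{\lx}{\underline{x}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\delt}{\Delta t}
\newcommand{\telim}{\tau_{\mathrm{elim}}}

\begin{document}
\title{A Short Proof of the Elimination Time Bound for
Robust Model Predictive Control of Epidemic Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the bound of
Watkins, Nowzari, and Pappas on the expected elimination time of a
controlled Susceptible-Exposed-Infected-Vigilant ($SEIV$) process on a
finite network. As in their work, each applied action either passes a
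decay test computed from a moment closure, or comes from an auxiliary law
assumed to give the same decay. The main task is to show that the closure
bounds the true probabilities. We observe that, after a change of sign,
its vector field is concave, cooperative, and equal to the true drift at
every state of the process. Jensen's inequality and a one-line estimate
then complete the task, with no analysis of second-order moments. We also
recover the optimality of the decay test given the closure's intervals,
and the tightness of the time bound among bounds that use only the mean
decay at the sampling times.
\end{abstract}

\section{Introduction}

A Markovian epidemic on a network has exponentially many states, so a
predictive controller must rely on an approximate model. Watkins, Nowzari,
and Pappas \cite{WNP} showed how to do so without losing guarantees on the
stochastic process. For an $SEIV$ epidemic on $n$ nodes, their controller
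tests each action by integrating a system of $8n$ differential equations,
called a robust moment closure. Their main results show that this test is
sound \cite[Theorem 3]{WNP}, and bound the expected time at which the
disease disappears \cite[Theorem 5]{WNP}.

The argument in \cite{WNP} has two parts. The first, which builds on
\cite{WNPP}, validates the closure. It bounds second-order moments by the
Fr\'echet inequalities, proves a two-sided comparison lemma, and checks
that lemma's hypotheses on the faces of a box, over all laws with given
marginals. This is done for a crude closure, and a refined one is then
related to it by a second comparison theorem. The second part integrates a
tail bound obtained from a linear program over distributions. Both parts
are reused in \cite{Silva}. A version of the closure for general epidemic
models appears in \cite{WNPcdc}, with whose proofs we make no comparison.

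\emph{The primary contribution of this paper} is a simpler argument for
the first part, where the difficulty lies. Write the refined closure as
$\dot w=g(w)$, where $w$ lists the upper bounds and the negatives of the
lower bounds. Each component of $g$ is a sum of minima of affine
functions, so $g$ is concave. Moreover, $g$ is exactly the drift of
$Z=(X,-X)$ at every state $X$ of the process. Hence
\[
 \tfrac{d}{dt}\E[Z]=\E[g(Z)]\le g(\E[Z]).
\]
As $g$ is cooperative, this forces $\E[Z]\le w$, which is all $8n$ bounds
at once. The pair probabilities, the conditions on faces, and the crude
closure all drop out, and a single comparison lemma with a one-line proof
remains. Beyond elementary calculus and probability, we use only the
forward equation of a finite Markov chain, Jensen's inequality, and the
solvability of Lipschitz differential equations.

The tools themselves are known. Armbruster and Beck \cite{AB} combine
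Jensen's inequality with scalar comparison for the
Susceptible-Infected-Susceptible process on a complete graph, whose drift
is already concave; see also \cite{ABS}. The $SEIV$ drift is not concave,
and our point is that the closure is a concave extension of it. This
reflects the familiar fact that the Fr\'echet functions are the convex and
concave envelopes of a product \cite{McCormick}. Simon and Kiss \cite{SK}
compare exact marginals with a cooperative system, using inequalities for
pair probabilities. Our comparison lemma is that of M\"uller and Kamke
\cite{Muller,Kamke}, proved by the positive-part estimate that is standard
for parabolic equations. The change of sign is also standard, and is used
in \cite[Appendix D]{WNP} to compare two closures. For the second part, we
use a pathwise form of Doerr and Goldberg's proof of the multiplicative
drift theorem \cite[Theorem 5]{DG}, and claim no novelty.

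\paragraph*{\textbf{Organization of Remainder}}
Section \ref{sec:model} specifies the process, the closure, and the
controller. Section \ref{sec:closure} validates the closure, and Section
\ref{sec:conv} proves the time bound. Section \ref{sec:summary} concludes.
The examples concerning tightness are checked in the Appendix.

\paragraph*{\textbf{Notation and Terminology}}
Inequalities between vectors, concavity of vector functions, and the
positive part $z^+$ are understood componentwise, and $|z|$ is the
Euclidean norm. A map $g:\R^p\to\R^p$ is \emph{cooperative} if each $g_k$
is nondecreasing in every coordinate other than the $k$th. The initial
state $X(0)$ is fixed, and we omit the conditioning on it.

\section{Model and Problem Statement}
\label{sec:model}

\subsection{The $SEIV$ Process}

Take a directed graph on $n$ nodes, and let $\mathcal N_i$ be the set of
in-neighbors of node $i$. Each node occupies one compartment
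$C\in\{S,E,I,V\}$, and $X_i^C\in\{0,1\}$ is the corresponding indicator.
Node $i$ moves from $V$ to $S$ at rate $\alpha_i$, from $S$ to $V$ at rate
$\xi_i$, from $E$ to $I$ at rate $\delta_i$, from $I$ to $V$ at rate
$\eta_i$, and from $S$ to $E$ at rate
$\sum_{j\in\mathcal N_i}(\beta_{ij}X_j^E+\gamma_{ij}X_j^I)$. These
parameters are finite and nonnegative, and are determined by a control
action $a$.

For a fixed action, $X$ is a finite Markov chain. Its forward equation
gives
\begin{equation}
\label{eq:forward}
 \tfrac{d}{dt}\E[X(t)]=\E[b(X(t))],
\end{equation}
where the drift $b$ is inflow minus outflow:
\begin{equation}
\label{eq:drift}
\begin{aligned}
 b_i^S&=\alpha_iX_i^V-\xi_iX_i^S-\Lambda_i,\\
 b_i^E&=\Lambda_i-\delta_iX_i^E,\\
 b_i^I&=\delta_iX_i^E-\eta_iX_i^I,\\
 b_i^V&=\eta_iX_i^I+\xi_iX_i^S-\alpha_iX_i^V,
\end{aligned}
\end{equation}
with $\Lambda_i=\sum_{j\in\mathcal N_i}
(\beta_{ij}X_i^SX_j^E+\gamma_{ij}X_i^SX_j^I)$. For any vector $y$ indexed
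like $X$, let $\ell(y)=\sum_i(y_i^E+y_i^I)$. Thus $\ell(X)$ counts the
nodes carrying the disease.

\subsection{The Moment Closure}

Let $F_-(s,z)=\max\{0,s+z-1\}$ and $F_+(s,z)=\min\{s,z\}$, and put
\[
 \Lambda_i^\pm(s,y)=\sum_{j\in\mathcal N_i}
 \big(\beta_{ij}F_\pm(s,y_j^E)+\gamma_{ij}F_\pm(s,y_j^I)\big).
\]
With $\B_i^Cs=\min\{1-\ux_i^C,s\}$, the refined closure of
\cite[Theorem 2]{WNP} is
\begin{equation}
\label{eq:closure}
\begin{aligned}
 \dot{\ux}_i^S&=\alpha_i\B_i^S\ux_i^V-\xi_i\ux_i^S
               -\Lambda_i^-(\ux_i^S,\lx),\\
 \dot{\lx}_i^S&=\alpha_i\lx_i^V-\xi_i\lx_i^S
               -\Lambda_i^+(\lx_i^S,\ux),\\
 \dot{\ux}_i^E&=\Lambda_i^+(\B_i^E\ux_i^S,\ux)-\delta_i\ux_i^E,\\
 \dot{\lx}_i^E&=\Lambda_i^-(\lx_i^S,\lx)-\delta_i\lx_i^E,\\
 \dot{\ux}_i^I&=\delta_i\B_i^I\ux_i^E-\eta_i\ux_i^I,\\
 \dot{\lx}_i^I&=\delta_i\lx_i^E-\eta_i\lx_i^I,\\
 \dot{\ux}_i^V&=\eta_i\B_i^V\ux_i^I+\xi_i\B_i^V\ux_i^S-\alpha_i\ux_i^V,\\
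 \dot{\lx}_i^V&=\eta_i\lx_i^I+\xi_i\lx_i^S-\alpha_i\lx_i^V,
\end{aligned}
\end{equation}
started from $\ux(0)=\lx(0)=X(0)$. In the equations for $S$, both contact
terms are subtracted, as in \eqref{eq:drift}. The right side is globally
Lipschitz, so there is a unique solution for all $t\ge0$. Evaluating the
solution for action $a$ at time $t$, define
\begin{equation}
\label{eq:psi}
 \psi_t(X(0),a)=\sum_i\min\{\ux_i^E+\ux_i^I,\ 1-\lx_i^S-\lx_i^V\}.
\end{equation}

\subsection{The Controller}
\label{sub:controller}

Fix a decay rate $r>0$ and a sampling period $\delt>0$, and let
$q=e^{-r\delt}$. At each time $k\delt$, the controller observes the state
$Y$, selects an action $a$, and holds it for one period. It searches for a
cheap action that passes the test
\begin{equation}
\label{eq:test}
 \psi_{\delt}(Y,a)\le q\,\ell(Y).
\end{equation}
It may instead fall back on an auxiliary law. As in \cite{WNP}, the
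auxiliary action is assumed to satisfy
\begin{equation}
\label{eq:step}
 \E_a[\ell(X(\delt))\mid X(0)=Y]\le q\,\ell(Y),
\end{equation}
where $\E_a$ refers to the chain with action $a$ held fixed. The choice
among these actions may be randomized, suboptimal, or dependent on the
past. The cost function and the size of the action set play no role below.

\subsection{Problem Statement}

The \emph{elimination time} is $\telim=\inf\{t\ge0:\ell(X(t))=0\}$. We
must show (i) that \eqref{eq:test} implies \eqref{eq:step}, and (ii) that
\eqref{eq:step} yields the bound on $\E[\telim]$ stated in
\cite[Theorem 5]{WNP}.

\section{Robust Moment Closure via Concavity}
\label{sec:closure}

In this section, we settle item (i). The action is fixed throughout.

\subsection{Validity of the Closure}

\begin{lem}[Comparison]
\label{lem:comp}
Let $g:\R^p\to\R^p$ be cooperative, with global Lipschitz constant $K$. If
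$v,w$ are continuously differentiable on $[0,\infty)$, with
$\dot v\le g(v)$, $\dot w\ge g(w)$, and $v(0)\le w(0)$, then
$v(t)\le w(t)$ for all $t\ge0$.
\end{lem}

\begin{proof}
Let $z=(v-w)^+$. Then $v\le w+z$, with equality in each coordinate $k$
where $z_k>0$. For such $k$, cooperativity gives $g_k(v)\le g_k(w+z)$.
Since $s\mapsto(s^+)^2$ has derivative $2s^+$,
\[
 \tfrac12\tfrac{d}{dt}|z|^2=z\cdot(\dot v-\dot w)
 \le z\cdot\big(g(w+z)-g(w)\big)\le K|z|^2.
\]
Thus $e^{-2Kt}|z|^2$ is nonincreasing. It starts at zero, so $z\equiv0$.
\end{proof}

\begin{theorem}[Validity of the Closure]
\label{thm:closure}
For any fixed action and initial state, the solution of
\eqref{eq:closure} satisfies
\[
 0\le\lx(t)\le\E[X(t)]\le\ux(t)\le1\qquad\text{for all }t\ge0.
\]
\end{theorem}

\begin{proof}
Put $w=(\ux,-\lx)$ and write \eqref{eq:closure} as $\dot w=g(w)$. We read
off two facts.

First, \emph{$g$ is concave and cooperative}. Indeed, $F_-$ enters $g$
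only through $-F_-(s,z)=\min\{0,1-s-z\}$, while $F_+$ and $\B$ enter with
positive signs. So each component of $g$ is a nonnegative combination of
minima of one or more affine functions. In these functions, every variable
other than the component's own appears only as $+\ux_j^C$ or $-\lx_j^C$,
that is, as a coordinate of $w$ with a positive sign.

Second, \emph{$g$ is exact on states}: $g(Y,-Y)=(b(Y),-b(Y))$ for every
state $Y$. Indeed, $F_\pm(s,z)=sz$ for $s,z\in\{0,1\}$, and
$\min\{1-Y_i^C,Y_i^{C'}\}=Y_i^{C'}$ for $C'\ne C$.

Now let $Z=(X,-X)$ and $v=\E[Z]$. By \eqref{eq:forward}, exactness, and
Jensen's inequality,
\[
 \dot v=\E[g(Z)]\le g(v).
\]
Since $v(0)=w(0)$, Lemma \ref{lem:comp} gives $v\le w$, which says that
$\lx\le\E[X]\le\ux$.

For the outer bounds, let $w^*$ be the constant with $\ux=1$ and $\lx=0$.
At $w^*$, all terms containing $\B$ vanish, as do all terms in the
equations for $\lx$. Hence $g(w^*)\le0=\dot w^*$, and Lemma \ref{lem:comp}
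gives $w\le w^*$.
\end{proof}

\begin{remark}[Relation to the Original Argument]
The crude closure of \cite[Theorem 1]{WNP} is \eqref{eq:closure} with each
$\B$ deleted. Deletion can only increase $g$, so by Lemma \ref{lem:comp}
the crude intervals contain the refined ones. This recovers the remaining
assertions of \cite[Theorems 1 and 2]{WNP}, though we do not need them.
Lemma \ref{lem:comp} also avoids a step in the proof of
\cite[Lemma 2]{WNP}, where a crossing of two curves is taken to force a
contact point with strictly ordered derivatives. Differentiability alone
does not give this, as the curves $t^3$ and $0$ show.
\end{remark}

\subsection{Optimality of the Decay Test}

Let $P_t$ be the set of vectors $y$ with $\lx(t)\le y\le\ux(t)$ and
$\sum_Cy_i^C=1$ for every $i$. These are the marginal distributions
consistent with the closure. The next result is \cite[Theorem 3]{WNP}.

\begin{theorem}[Optimal Bound from the Closure]
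\label{thm:psi}
For any fixed action $a$, initial state, and $t\ge0$,
\[
 \E[\ell(X(t))]\le\max_{y\in P_t}\ell(y)=\psi_t(X(0),a)\le\ell(\ux(t)).
\]
In particular, \eqref{eq:test} implies \eqref{eq:step}.
\end{theorem}

\begin{proof}
The first inequality holds because $\ell$ is linear and, by Theorem
\ref{thm:closure}, $\E[X(t)]\in P_t$. As $y$ ranges over the box
$[\lx,\ux]$, the quantities $y_i^E+y_i^I$ and $1-y_i^S-y_i^V$ range
independently over two intervals. The constraint $\sum_Cy_i^C=1$ says that
they are equal. Their largest common value is the smaller of the two right
endpoints, which is the $i$th term of \eqref{eq:psi}. No constraint links
different nodes, so the maximum is $\psi_t$. The last inequality is
immediate from \eqref{eq:psi}.
\end{proof}

\section{Convergence Analysis}
\label{sec:conv}

In this section, we settle item (ii). Let $\ell_0=\ell(X(0))$. If
$\ell_0=0$ then $\telim=0$, so we assume $\ell_0\ge1$.

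\subsection{The Expected Elimination Time}

The next result gives the inequalities of \cite[Theorems 4 and 5]{WNP}.

\begin{theorem}[Elimination Time]
\label{thm:main}
Under the controller of Section \ref{sub:controller}, for every integer
$k\ge0$,
\begin{equation}
\label{eq:decay}
 \E[\ell(X(k\delt))]\le\ell_0e^{-rk\delt}.
\end{equation}
Moreover, with $\tau_1=\lceil\log(\ell_0)/(r\delt)\rceil\,\delt$,
\begin{equation}
\label{eq:main}
 \E[\telim]\le\tau_1+\frac{e^{-r\tau_1}}{1-e^{-r\delt}}\,\delt\,\ell_0.
\end{equation}
\end{theorem}

\begin{proof}
Let $L_k=\ell(X(k\delt))$. Every applied action satisfies \eqref{eq:step},
by Theorem \ref{thm:psi} or by the assumption on the auxiliary law.
Conditioning on the state and action at time $k\delt$ gives
$\E[L_{k+1}]\le q\,\E[L_k]$, and \eqref{eq:decay} follows.

Let $m=\tau_1/\delt$. On every sample path,
\begin{equation}
\label{eq:path}
 \telim\le\delt\Big(m+\sum_{k\ge m}L_k\Big).
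\end{equation}
Indeed, if $N\le\infty$ is the first index $k\ge m$ with $L_k=0$, then
$\telim\le N\delt$, and $L_k\ge1$ for $m\le k<N$. Taking expectations in
\eqref{eq:path} gives $\E[\telim]\le\delt\,(m+\ell_0q^m/(1-q))$, which is
\eqref{eq:main}.
\end{proof}

\subsection{Tightness}

In \cite{WNP}, the bound \eqref{eq:main} is called tight on two grounds:
\eqref{eq:decay} cannot be improved, and no better time bound follows from
\eqref{eq:decay} alone. We verify each by an example. Let $R$ denote the
right side of \eqref{eq:main}.

\begin{prop}[Tightness]
\label{prop:tight}
Fix $r>0$, $\delt>0$, and integers $1\le\ell_0\le n$.
\begin{enumerate}
\item[(a)] Some controlled $SEIV$ process has equality in
\eqref{eq:decay} for every $k$. It also satisfies
$\E[\telim]\ge R-\delt-1/r$.
\item[(b)] Some nonincreasing process $L(t)$ with values in
$\{0,\dots,n\}$ has $L(0)=\ell_0$ and $\E[L(k\delt)]=\ell_0q^k$ for every
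$k$, and reaches zero in expected time exactly $R$.
\end{enumerate}
\end{prop}

\begin{proof}
See Appendix \ref{app:tight}.
\end{proof}

\begin{remark}[Meaning of Tightness]
\label{rem:tight}
The process in (b) is an abstract count and not an $SEIV$ process. The
stronger reading, that $R$ is always the supremum of $\E[\telim]$ over
controlled $SEIV$ processes, is false. If $\ell_0=2$ and $q^2>1/2$, then
every such process has $\E[\telim]\le R-(1-q)^2\delt$; see Appendix
\ref{app:gap}.
\end{remark}

\section{Summary and Future Work}
\label{sec:summary}

We have reproved the main results of \cite{WNP} from one observation: the
closure is a concave, cooperative extension of the drift of $(X,-X)$. The
argument gives two-sided bounds on the mean of any finite Markov chain in
$\R^p$ that has a Lipschitz extension of this kind. It would be of
interest to use this criterion to design more accurate closures, for
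instance by adding indicators of pairs of nodes to the state.

\appendix

\subsection{Proof of Proposition \ref{prop:tight}}
\label{app:tight}

Since $\ell_0q^k\le1$ exactly when $k\ge m$,
\begin{equation}
\label{eq:R}
 R=\delt\sum_{k\ge0}\min\{1,\ell_0q^k\}.
\end{equation}

(a) Start with $\ell_0$ infected nodes and all others vigilant. Always
apply the action with $\eta_i=r$ and all other rates zero. No node is ever
exposed. From any state $Y$ without exposed nodes, \eqref{eq:closure}
gives $\ux_i^E=0$ and $\ux_i^I=Y_i^Ie^{-rt}$, so the action passes
\eqref{eq:test}. (A second action, with no contacts and with $\delta_i$
and $\eta_i$ large, provides an auxiliary law at all states.)

The infected nodes recover independently at rate $r$, so \eqref{eq:decay}
is an equality, and
\[
 \E[\telim]=\frac1r\sum_{j=1}^{\ell_0}\frac1j\ge\frac{\log\ell_0}{r}.
\]
On the other hand, \eqref{eq:R} gives
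\[
 R\le\delt+\int_0^\infty\min\{1,\ell_0e^{-rt}\}\,dt
  =\delt+\frac{1+\log\ell_0}{r}.
\]

(b) Let $U$ be uniform on $[0,1)$, and set
\[
 L(t)=\big\lfloor\ell_0q^{\lfloor t/\delt\rfloor}+U\big\rfloor.
\]
This process starts at $\ell_0$, is nonincreasing, and changes only at
sampling times. For $s\ge0$, we have $\E\lfloor s+U\rfloor=s$ and
$\Pr(\lfloor s+U\rfloor>0)=\min\{1,s\}$. The first identity gives the
stated means. The second, with \eqref{eq:R}, shows that the expected time
to reach zero is $R$. \hfill$\square$

\subsection{Proof of the Claim in Remark \ref{rem:tight}}
\label{app:gap}

Here $m\ge3$. By \eqref{eq:step} and Markov's inequality,
$\Pr(L_1\le1)\ge1-q$ and $\Pr(L_2=0\mid L_1\le1)\ge1-q$. Thus
$\telim\le2\delt$ with probability at least $(1-q)^2$. On this event, the
two sides of \eqref{eq:path} differ by at least $\delt$. Taking
expectations proves the claim. \hfill$\square$

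\end{document}
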